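# The Cost of Not Imposing Constant Returns in Nonparametric Models of Production

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under constant returns to scale (CRS), the variable-returns (VRS) and constant-returns versions of the data envelopment analysis (DEA) estimator converge at the same rate. We determine how much can be lost by using the former. We assume $d\ge3$ inputs and outputs in total, a smooth and strictly monotone frontier that is curved in every direction except scale, firm sizes in a compact positive interval, and a continuous density that is positive on the frontier. Suppose a fraction $s$ of the efficient firms with a given firm's input-output mix are larger than that firm. Then, for every increasing convex loss of polynomial growth, VRS-DEA with $n$ observations is asymptotically at least as accurate for that firm as CRS-DEA with $n\min(s,1-s)$ observations. No larger fraction works for all size distributions. Over interior mixes, the ratio of the numbers of VRS-efficient and CRS-efficient firms has a limit below $2^{2/d}d/(d-2)$. This constant is also sharp, and it gives a test of CRS without sample splitting. For every $d\ge3$ there are size distributions for which VRS-DEA has strictly smaller asymptotic variance than CRS-DEA at a mid-sized firm. Finally, we find the limiting law of the returns-to-scale labels that DEA assigns when returns are in fact constant.

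Keywords: asymptotic, efficiency, returns to scale, effective sample size, DEA.

## 1 Introduction

A researcher who uses DEA must decide whether to impose CRS, as in Charnes et al. (1978), or to allow variable returns, as in Banker et al. (1984). Imposing CRS wrongly makes the estimator inconsistent. The cost of the opposite mistake is less clear.

Let $d$ be the total number of inputs and outputs. Park et al. (2010) show that CRS-DEA converges at rate $n^{2/d}$ under CRS and derive its limiting distribution. Kneip et al. (2016, Theorem 3.1), in the course of building a test of CRS, show that VRS-DEA then has the same rate. The whole cost of not imposing CRS therefore lies in a constant. Kneip et al. describe the bias constant of VRS-DEA as hard to evaluate, and they suggest that CRS-DEA should have the smaller variance.

That constant depends on the distribution of firm sizes, which varies greatly across industries. We ask how large the cost can be over all size distributions. This question does not seem to have been raised before, and it has a simple answer. Divide the firms near the relevant part of the frontier into those larger and those smaller than the firm being evaluated. Under the assumptions of Section 2, VRS-DEA is asymptotically no worse than CRS-DEA applied to the less numerous of these two groups. This holds for bias, for mean squared error, and for all higher moments of the error, and it cannot be improved (Theorem 3.2).

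Three further results are obtained in the same model. First, the suggested ordering of variances fails for some size distributions, in every dimension $d\ge 3$ (Theorem 3.3). Second, the limiting ratio of the numbers of VRS-efficient and CRS-efficient firms with interior mixes has a sharp bound that depends only on $d$, and a test of CRS follows (Theorems 4.1–4.2). Third, the classification rule of Banker (1984) reports economies of scale for small firms and diseconomies for large firms when there are none, with explicit limiting probabilities (Theorem 5.1).

Earlier comparisons of the two estimators include the simulations of Kittelsen (1999) and the bootstrap, sample-splitting and permutation tests of Simar and Wilson (2002), Kneip et al. (2016) and Rønn-Nielsen et al. (2019). Our starting point is an idea in the appendix of Kneip et al. (2016), who bound the VRS estimator by a weighted average of two CRS estimators, computed from the larger and from the smaller firms. The weight in this average is random and is correlated with both estimators. That does not matter for rates, but it does for constants. Our main step is a correlation inequality showing that the dependence always has the favorable sign.

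Several tools come from elsewhere. The limit model is the paraboloid hull process of Calka et al. (2013), with sizes attached as marks. The representation of a facet in (A.2) is essentially a case of the cell distribution of Gusakova et al. (2022). The correlation inequality combines a peakedness argument in the spirit of Anderson (1955) and Proschan (1965) with the Markov chain method of Harris (1977). The link between estimation error and the number of extreme points goes back to Efron (1965).

Section 2 gives the model. Section 3 compares the estimators at a fixed point, Section 4 deals with averages over firms, and Section 5 with returns-to-scale labels. Section 6 concludes. All proofs appear in the Appendix.

## 2 A Statistical Model

Let $\Psi\subset\mathbb R_+^{p+q}$ be the set of feasible pairs of input vectors $x$ and output vectors $y$, and let
$$\theta(x,y)=\inf\{t>0\mid (tx,y)\in\Psi\}$$
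be the input-oriented efficiency measure. Throughout, $d=p+q\ge3$ and $k=d-2$.

We call the first output $y^1$ the *size* of a firm, and work with its reciprocal $v=1/y^1$. The *mix* of a firm is
$$\xi=(x^2/x^1,\dots,x^p/x^1,\;y^2/y^1,\dots,y^q/y^1)\in\mathbb R^k .$$
Under CRS a firm is determined by $(\xi,v,\theta)$. Indeed, if $(x_\xi,y_\xi)$ is the efficient point with mix $\xi$ and size one, then $(x,y)=v^{-1}(x_\xi/\theta,\,y_\xi)$.

**Assumption 2.1.** *$\Psi$ is a closed convex cone, and inputs and outputs are strongly disposable.*

**Assumption 2.2.** *There is an open set $\Xi\subset(0,\infty)^k$ such that, at points with mix in $\Xi$, the function $\theta$ is positive, finite and twice continuously differentiable, and none of its first partial derivatives vanishes. For $\xi\in\Xi$, the boundary of the section $\Psi\cap\{y^1=1\}$ has positive Gaussian curvature at $(x_\xi,y_\xi)$.*

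**Assumption 2.3.** *The sample $\mathcal X_n=\{(X_i,Y_i)\}_{i=1}^n$ is iid on $\Psi\cap(0,\infty)^d$, and $V_i=1/Y_i^1$ lies in a compact interval $I\subset(0,\infty)$. On $\Xi\times I\times(0,1]$, the triple $(\xi_i,V_i,\theta_i)$ has a bounded continuous density $f$, and $f(\xi,v,1)>0$.*

Size, mix and efficiency may be dependent. Let $\lambda_\xi$ be the probability law on $I$ with density proportional to $f(\xi,\cdot,1)$. It is the law of reciprocal size among efficient firms with mix $\xi$.

The VRS-DEA estimator is
$$\widehat\theta_{\rm VRS}(x,y\mid\mathcal X_n)=1\wedge\min\Big\{t\;\Big|\;\sum_i\omega_iY_i\ge y,\ \sum_i\omega_iX_i\le tx,\ \sum_i\omega_i=1,\ \omega\ge0\Big\},\tag{2.1}$$
where $\min\emptyset=\infty$. The estimator $\widehat\theta_{\rm CRS}$ omits the constraint $\sum_i\omega_i=1$. Truncation at one does not affect the score of an observed firm. For either estimator,
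$$\widehat\theta(X_i,Y_i\mid\mathcal X_n)=\widehat\theta\big(X_i,Y_i\mid\mathcal X_n\setminus\{(X_i,Y_i)\}\big).\tag{2.2}$$
To see this, note that if $t<1$ is feasible on the left, then $\omega_i\le t$, and the weights $\omega_j/(1-\omega_i)$, $j\neq i$, make $t$ feasible on the right.

## 3 Comparing the Two Estimators at a Fixed Point

### 3.1 Limiting distributions

Let $\Pi=\{(u_j,T_j)\}$ be a Poisson process of unit intensity on $\{(u,T)\in\mathbb R^k\times\mathbb R\mid T\ge|u|^2\}$. Attach independent marks $V_j$ with an atomless law $\lambda$ of bounded support. With minima taken over finitely supported weights $D_j\ge0$ that sum to one, define
$$W_0=\min\Big\{\sum_jD_jT_j\;\Big|\;\sum_jD_ju_j=0\Big\},\tag{3.1}$$
$$W_\lambda(v)=\min\Big\{\sum_jD_jT_j\;\Big|\;\sum_jD_ju_j=0,\ \sum_jD_jV_j=v\Big\}.\tag{3.2}$$

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold. There is a positive continuous function $\gamma$ on $\Xi$ such that, for each $(x,y)$ with $\xi\in\Xi$, $v$ interior to $I$ and $\theta=\theta(x,y)<1$,*
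$$n^{2/d}\big(\widehat\theta_{\rm CRS}-\theta,\ \widehat\theta_{\rm VRS}-\theta\big)\xrightarrow{\mathcal L}\theta\gamma(\xi)\,\big(W_0,\ W_{\lambda_\xi}(v)\big),$$
*and all moments converge.*

The first coordinate corresponds to the limit in Park et al. (2010). The curvature of the frontier and the level of the density enter only through the common factor $\gamma(\xi)$. The comparison of the estimators thus depends only on $d$, $\lambda_\xi$ and $v$.

Call $\lambda$ *regular* if it is supported on a compact interval and has a positive, infinitely differentiable density there. An invertible affine map applied to $v$ and to the marks leaves (3.2) unchanged. After such a map, every regular law occurs as $\lambda_\xi$ in our model, since size can be drawn independently of mix and efficiency.

### 3.2 An effective sample size

By a *loss* we mean a nondecreasing convex function $\phi$ on $[0,\infty)$ with at most polynomial growth. Since $\widehat\theta\ge\theta$, the loss $\phi(w)=w$ gives bias and $\phi(w)=w^2$ gives mean squared error. Put
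$$s=\lambda\big((-\infty,v)\big),\qquad m=\min(s,1-s).$$
When $\lambda=\lambda_\xi$, the number $s$ is the share of efficient firms with mix $\xi$ that are larger than the firm being evaluated.

**Theorem 3.2.** *Let $0<s<1$.*

*(i) For every loss $\phi$,*
$$E\phi\big(W_\lambda(v)\big)\le E\phi\big(m^{-2/d}W_0\big).\tag{3.3}$$
*Consequently, under the conditions of Theorem 3.1 and with $\lambda=\lambda_\xi$,*
$$\lim_{n\to\infty}E\phi\Big(n^{2/d}\big[\widehat\theta_{\rm VRS}(x,y\mid\mathcal X_n)-\theta\big]\Big)\le\lim_{n\to\infty}E\phi\Big(n^{2/d}\big[\widehat\theta_{\rm CRS}(x,y\mid\mathcal X_{\lfloor mn\rfloor})-\theta\big]\Big).\tag{3.4}$$

*(ii) There are regular laws $\lambda_M$, with $s$-quantiles $v_M$, such that $W_{\lambda_M}(v_M)\to m^{-2/d}W_0$ in law and with all moments as $M\to\infty$. Hence, for any nonconstant loss, (3.4) fails in some model if $m$ is replaced by a larger number.*

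For a firm of median size, not imposing CRS costs at most half of the sample. At a quartile it costs at most three quarters. These fractions do not depend on the dimension.

For $s\le1/2$, the laws in part (ii) are those of log-uniform sizes over a widening range. When sizes are this dispersed, VRS-DEA behaves like CRS-DEA computed from the larger firms alone.

The proof rests on the following property of the CRS program. We call the points that receive positive weight in (3.1) the *peers*.

**Lemma 3.1.** *Almost surely, (3.1) has a unique solution, with exactly $k+1$ peers. Let $D=(D_0,\dots,D_k)$ be their weights, listed in random order.*

*(i) $D$ is uniformly distributed on the unit simplex. The marks of the peers are iid with law $\lambda$ and are independent of $(D,W_0)$. All moments of $W_0$ are finite.*

*(ii) If $h$ is a continuous, symmetric, convex function on the simplex and $\phi$ is a loss, then*
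$$\mathrm{COV}\big(h(D),\phi(W_0)\big)\le0 .$$
*The inequality is strict if $\phi(w)=w$ and $h$ is not constant.*

In words, the CRS error tends to be large when the peer weights are nearly equal. The weighted average of the peers' marks is then least variable.

### 3.3 Variances

The VRS error is never smaller than the CRS error, so its bias and mean squared error are never smaller. The variances need not be ordered in the same way.

**Theorem 3.3.** *For every $d\ge3$ there is a regular law $\lambda$, symmetric about a point $v$, such that*
$$\mathrm{VAR}\big(W_\lambda(v)\big)<\mathrm{VAR}(W_0).$$
*Thus there are models satisfying Assumptions 2.1–2.3, and firms in them, for which VRS-DEA has strictly smaller asymptotic variance than CRS-DEA.*

The reason is Lemma 3.1(ii). The extra error caused by the VRS constraint can be negatively correlated with the CRS error. The opposite ordering also occurs, by Theorem 3.2(ii).

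## 4 Means, Counts and a Test of Returns to Scale

Fix a compact set of mixes $\mathcal K\subset\Xi$ with nonempty interior. Let $N_{\rm VRS}$ and $N_{\rm CRS}$ count the sample firms with $\xi_i\in\mathcal K$ whose respective scores equal one. All scores are computed from the full sample. Define
$$R(\lambda)=\frac{1}{EW_0}\int EW_\lambda(v)\,\lambda(dv),\qquad R_d=\int_0^1\min(s,1-s)^{-2/d}\,ds=\frac{2^{2/d}\,d}{d-2}.$$

**Theorem 4.1.** *(i) We have $1\le R(\lambda)<R_d$. Over regular laws, the infimum of $R(\lambda)$ is $1$ and the supremum is $R_d$.*

*(ii) Under Assumptions 2.1–2.3, with $\bar f(\xi)=\int_I f(\xi,v,1)\,dv$,*
$$\frac{N_{\rm VRS}}{N_{\rm CRS}}\xrightarrow{\;p\;}\frac{\int_{\mathcal K}R(\lambda_\xi)\gamma(\xi)\bar f(\xi)\,d\xi}{\int_{\mathcal K}\gamma(\xi)\bar f(\xi)\,d\xi}<R_d .$$

*(iii) If, in addition, size and efficiency are independent given the mix, then*
$$\frac{E\big[\widehat\theta_{\rm VRS}(X_i,Y_i\mid\mathcal X_n)-\theta_i\mid\xi_i\in\mathcal K\big]}{E\big[\widehat\theta_{\rm CRS}(X_i,Y_i\mid\mathcal X_n)-\theta_i\mid\xi_i\in\mathcal K\big]}$$
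*converges to a weighted average of the $R(\lambda_\xi)$, $\xi\in\mathcal K$, and hence to a limit in $[1,R_d)$.*

Under the conditions of part (iii), multiplying the sample size by $R_d^{d/2}=2\,(d/(d-2))^{d/2}$ always offsets the extra asymptotic bias of mean efficiency. No smaller factor always does so. Table 1 lists some values.

**Table 1: Sharp Bounds on the Cost of Not Imposing CRS**

| $d=p+q$ | 3 | 4 | 5 | 6 | 8 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $R_d$ | 4.76 | 2.83 | 2.20 | 1.89 | 1.59 | 1 |
| $R_d^{d/2}$ | 10.39 | 8.00 | 7.17 | 6.75 | 6.32 | $2e$ |

Kneip et al. (2016) split the sample because the difference of the two full-sample means is degenerate at the $\sqrt n$ scale. Part (ii) gives a full-sample comparison that needs no bias correction or resampling:
$$\text{reject CRS if }\ N_{\rm VRS}>R_d\,N_{\rm CRS}.\tag{4.1}$$

**Theorem 4.2.** *(i) In every model satisfying Assumptions 2.1–2.3, the rejection probability of (4.1) tends to zero. If $R_d$ is replaced by a smaller constant, it tends to one in some such model.*

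*(ii) Suppose instead that $\Psi$ is closed, convex and strongly disposable, and that the observations are iid on $\Psi$ with a bounded density whose support is a compact subset of $(0,\infty)^d$. Suppose that near some frontier point with mix interior to $\mathcal K$, the frontier is twice continuously differentiable with positive Gaussian curvature and positive shadow prices, and the density is bounded away from zero on $\Psi$. Then the rejection probability of (4.1) tends to one.*

The test is conservative by construction, and we make no claim that it is more powerful than existing tests.

## 5 Returns-to-Scale Labels under CRS

Let $S=\sum_i\widehat\omega_i$, where $\widehat\omega$ solves the CRS-DEA program for $(x,y)$. Banker's (1984) rule reports increasing, constant or decreasing returns according to whether $S<1$, $S=1$ or $S>1$. It estimates the most productive scale size by $y^1/S$. Any convention may be used when $\widehat\omega$ is not unique.

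Let $D$ be uniform on the simplex in $\mathbb R^{k+1}$, and let $V_0,\dots,V_k$ be iid with law $\lambda_\xi$ and independent of $D$. Put $\psi_\xi(v)=P(\sum_jD_jV_j<v)$.

**Theorem 5.1.** *Let Assumptions 2.1–2.3 hold.*

*(i) For $(x,y)$ as in Theorem 3.1, $y^1/S\xrightarrow{\mathcal L}(\sum_jD_jV_j)^{-1}$. The probabilities of the labels "increasing," "constant" and "decreasing" tend to $\psi_\xi(v)$, $0$ and $1-\psi_\xi(v)$.*

*(ii) Among sample firms with mix in $\mathcal K$, the share labeled "constant" tends to zero in probability. The share labeled "increasing" tends in probability to $\bar\psi=E[\psi_{\xi_i}(V_i)\mid\xi_i\in\mathcal K]$.*

*(iii) If size and efficiency are independent given the mix, then $1/d\le\bar\psi\le1-1/d$, and neither bound can be improved. If log size is also symmetrically distributed given the mix, then $\bar\psi<1/2$.*

The estimated optimal size is thus, in the limit, a randomly weighted harmonic mean of $d-1$ sizes drawn from the efficient firms. The probability of the label "increasing" falls continuously from one to zero as size grows. Under CRS, then, DEA reports the pattern of a U-shaped average cost curve, and the pattern persists as $n\to\infty$.

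## 6 Summary and Conclusions

In the model of Section 2, the cost of not imposing CRS has a sharp bound that is free of the technology, the density and the size distribution. At a given firm, VRS-DEA retains at least the fraction $\min(s,1-s)$ of the sample. The corresponding bound on the ratio of counts of efficient firms is $2^{2/d}d/(d-2)$. The case for imposing CRS should be made in terms of bias or mean squared error, since the variances can be ordered either way. Tables of returns-to-scale labels are not in themselves evidence against CRS.

All of these results are limits for a fixed model, and we have not examined their accuracy in finite samples. They do not cover $d=2$, frontiers with further flat directions, or firms at the edge of the support of the mixes.

## Appendix A: Technical Details

### A.1: The limiting programs

For any collection of points $(u_j,T_j,V_j)$, the dual of (3.2) maximizes $w$ over $(w,c,b)\in\mathbb R\times\mathbb R^k\times\mathbb R$ subject to
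$$w+2c\cdot u_j+b(V_j-v)\le T_j\quad\text{for all }j.\tag{A.1}$$
The dual of (3.1) is the same with $b=0$.

**Lemma A.1.** *Suppose that $T_j\ge0$, that $|V_j-v|\le\ell$, and that only finitely many $T_j$ lie below any given level. Suppose that for some $\rho\ge1$:*

*(a) the convex hull of $\{(u_j,V_j-v)\mid T_j\le\rho\}$ contains the ball of radius $1/\rho$ about the origin;*

*(b) $|u_j|\le\max\{4\rho^2,\,T_j/(2\rho^2)\}$ for all $j$.*

*Put $L=2(\rho+4\rho^4+\rho^2\ell)$. Then both programs have the same values and the same primal and dual solutions as their restrictions to the points with $T_j\le L$. The dual solutions satisfy $0\le w\le\rho$ and $|(2c,b)|\le\rho^2$.*

*Proof.* Each restricted program is finite and is feasible by (a). It therefore has primal and dual solutions with a common value $w\ge0$. Averaging (A.1) over points with $T_j\le\rho$ and using (a) gives $w+|(2c,b)|/\rho\le\rho$. If $T_j>L$, then by (b) the left side of (A.1) is at most $L/2+T_j/2<T_j$. So every omitted constraint holds strictly, and the claims follow from weak duality and complementary slackness. ∎

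For the marked process $\Pi$, condition (b) always holds because $|u_j|\le\sqrt{T_j}$. If $0<s<1$, then almost surely (a) holds for all large $\rho$.

We also use a scaling property. The map $(u,T)\mapsto(\sigma u,\sigma^2T)$ preserves the paraboloid and multiplies volume by $\sigma^d$. Changing the intensity from $1$ to $t$ therefore multiplies the optimal values by $t^{-2/d}$, in law, and leaves the weights unchanged.

### A.2: Proof of Lemma 3.1

*Part (i).* Almost surely the following hold: no $k+2$ points of $\Pi$ lie on a hyperplane; any $k+1$ of the $u_j$ are affinely independent; and no $k$ of the $u_j$ have the origin in their affine hull. Every primal solution is supported on the hyperplane $T=w+2c\cdot u$ of a given dual solution. Hence the solution is unique and has $k+1$ peers. A set of $k+1$ points is the set of peers exactly when the convex hull of their $u_j$ contains the origin and no point of $\Pi$ lies below their hyperplane.

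Put $a=w+|c|^2$. The part of the paraboloid region below the hyperplane has volume $\int(a-|u-c|^2)_+\,du=\kappa a^{d/2}$, where $\kappa$ is a constant. By the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4), the randomly ordered peers have joint density proportional to
$$\exp(-\kappa a^{d/2})\;\mathbb 1\{0\in\mathrm{conv}(u_0,\dots,u_k)\}\prod_{j=0}^k\mathbb 1\{|u_j-c|^2\le a\}.$$
Write $\Delta(u)=|\det(u_1-u_0,\dots,u_k-u_0)|$, and make three changes of variables.

1. Replace $(T_0,\dots,T_k)$ by $(a,c)$. The Jacobian is $2^k\Delta(u)$.
2. Put $u_j=c+\sqrt a\,\zeta_j$, with $\zeta_j$ in the unit ball. The Jacobian is $a^{k(k+1)/2}$, and $\Delta(u)=a^{k/2}\Delta(\zeta)$.
3. Put $c=-\sqrt a\sum_jD_j\zeta_j$. The convex hull condition says that $D$ lies in the simplex. The Jacobian is $a^{k/2}\Delta(\zeta)$.

The density of $(a,\zeta,D)$ is thus proportional to $a^{k(k+3)/2}\exp(-\kappa a^{d/2})\,\Delta(\zeta)^2$. So $a$, $\zeta$ and $D$ are independent, $D$ is uniform, and
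$$W_0=a\Big(1-\Big|\sum_jD_j\zeta_j\Big|^2\Big).\tag{A.2}$$
Since $W_0\le a$, all moments are finite. The statement about marks holds because (3.1) does not involve them.

*Part (ii).* Let $G(D)=E[\phi(W_0)\mid D]$, computed from (A.2). This function is bounded and symmetric.

*Step 1: $G$ is nonincreasing in $|D_0-D_1|$ when $D_0+D_1$ and the other weights are fixed.* Write $\zeta_0-\zeta_1=\sigma e$ with $|e|=1$ and $\sigma>0$, and put $\bar\zeta=(\zeta_0+\zeta_1)/2$. Condition on $a$, on $\sigma$ and $e$, and on the projections of $\bar\zeta,\zeta_2,\dots,\zeta_k$ onto $e^\perp$. These variables determine
$$\Delta(\zeta)=|\det(\sigma e,\ \zeta_2-\bar\zeta,\dots,\zeta_k-\bar\zeta)|.$$
The conditions $|\bar\zeta\pm\sigma e/2|\le1$ and $|\zeta_j|\le1$ confine the components of $\bar\zeta,\zeta_2,\dots,\zeta_k$ along $e$ to intervals centered at zero. Conditionally, these components are therefore independent and uniform on those intervals.

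The projection of $\sum_jD_j\zeta_j$ onto $e^\perp$ is now fixed and does not depend on $D_0-D_1$. Its component along $e$ is $Z+\sigma(D_0-D_1)/2$, where
$$Z=(D_0+D_1)\,\bar\zeta\cdot e+\sum_{j\ge2}D_j\,\zeta_j\cdot e .$$
As a sum of independent centered uniform variables, $Z$ has a symmetric unimodal density. So for each $r>0$, $P(|Z+t|\le r)$ is nonincreasing in $|t|$. Hence $|\sum_jD_j\zeta_j|$ increases stochastically with $|D_0-D_1|$, and Step 1 follows from (A.2).

*Step 2: a Markov chain on the simplex.* Choose a pair $i\ne j$ uniformly and choose $\tau$ uniformly on $[0,1]$. Let $A$ be the random linear map that replaces $(D_i,D_j)$ by $(\tau,1-\tau)(D_i+D_j)$. Put $Qh(D)=Eh(AD)$.

Because $A$ is linear, $Q$ preserves the class of continuous, symmetric, convex functions. Under the uniform law, $Q$ is the average over pairs of the conditional expectations $E[\,\cdot\mid\mathcal F_{ij}]$, where $\mathcal F_{ij}$ is generated by the weights other than $D_i$ and $D_j$.

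If $z$ has coordinates summing to zero, so does $Az$. The average of $z_iz_j$ over pairs is then nonpositive, and
$$E|Az|^2=|z|^2+\operatorname*{ave}_{i\ne j}\Big[-\tfrac13(z_i^2+z_j^2)+\tfrac43z_iz_j\Big]\le\Big(1-\frac{2}{3(k+1)}\Big)|z|^2 .$$
Two chains driven by the same maps therefore approach each other, uniformly over their starting points. Since $h$ is uniformly continuous and $Q$ preserves means, $Q^th\to Eh(D)$ uniformly as $t\to\infty$.

*Step 3: the covariance.* Given $\mathcal F_{ij}$, a symmetric convex function is a nondecreasing function of $|D_i-D_j|$, while $G$ is a nonincreasing one by Step 1. By Chebyshev's covariance inequality,
$$E\big[(Q^th-Q^{t+1}h)\,G\big]=\operatorname*{ave}_{i\ne j}E\,\mathrm{COV}\big(Q^th,\,G\mid\mathcal F_{ij}\big)\le0 .\tag{A.3}$$
Summing over $t\ge0$ gives $\mathrm{COV}(h(D),\phi(W_0))=\mathrm{COV}(h,G)\le0$.

If $\phi(w)=w$, then (A.2) and exchangeability of the $\zeta_j$ give
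$$G(D)=\text{const}-\tfrac12\,Ea\;E|\zeta_0-\zeta_1|^2\sum_jD_j^2 ,$$
which is strictly decreasing in $|D_i-D_j|$ given $\mathcal F_{ij}$. Equality in (A.3) for $t=0$ then forces $h=E[h\mid\mathcal F_{ij}]$ almost surely for every pair. In that case $Qh=h$, and $h$ is constant by Step 2. ∎

### A.3: Proof of Theorem 3.1

*Coordinates.* Fix $\xi\in\Xi$, and let $\pi=-\nabla_x\theta$ and $\mu=\nabla_y\theta$ at $(x_\xi,y_\xi)$. These shadow prices are strictly positive. By homogeneity $\pi\cdot x_\xi=\mu\cdot y_\xi=1$, and by convexity $\pi\cdot x-\mu\cdot y\ge0$ on $\Psi$.

On the hyperplane $\{y^1=1\}$ choose affine coordinates $(u,T)$ with $T=\pi\cdot x-\mu\cdot y$, such that $(tx_\xi,y_\xi)$ has coordinates $(0,t-1)$. Near the origin, the section of $\Psi$ is $\{T\ge g(u)\}$. By Assumption 2.2 we can normalize $u$, continuously in $\xi$, so that $g(u)=|u|^2+o(|u|^2)$. Shrinking a point of the section toward the origin shows that, for all small $r>0$,
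$$T\ge r|u|/2\quad\text{at every point of the section with }|u|\ge r.\tag{A.4}$$

Represent firm $i$ by $V_i$ and the coordinates of $(X_i,Y_i)/Y_i^1$. Near the origin, their joint density is $f$ times a positive continuous Jacobian that does not involve $v$. As $(u,T)\to0$ within the section, it converges uniformly in $v$ to a constant multiple of the density of $\lambda_\xi$. Call the constant $\gamma(\xi)^{-d/2}$. Put $\delta^2=\gamma(\xi)n^{-2/d}$, and rescale the coordinates to $(u/\delta,T/\delta^2)$.

*Coupling.* Given $\varepsilon>0$, choose $\rho$ so that condition (a) holds for $\Pi$, with marks from $\lambda_\xi$, with probability above $1-\varepsilon$. Let $L$ be as in Lemma A.1, with $\ell$ the length of $I$. By (A.4) with $r=4\rho^2\delta$, the rescaled sample satisfies (b) for large $n$. In particular, the rescaled window $\{T\le L\}$ stays bounded.

On this window the mean measure of the sample converges in total variation to that of the marked process $\Pi$, by dominated convergence. By the Poisson approximation to the binomial, the two point processes can be coupled to agree on the window with probability tending to one. By Lemma A.1, their programs then have the same primal and dual solutions with probability at least $1-\varepsilon-o(1)$.

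*Return to DEA.* Work on this event, and let $W$ be the value of either program. For a primal solution, put $\omega_i=D_iV_i/v$. Then
$$\sum_i\omega_i(X_i,Y_i)=\big(\theta(1+\delta^2W)\,x,\ y\big),\qquad\sum_i\omega_i=\frac1v\sum_iD_iV_i .\tag{A.5}$$
So $t=\theta(1+\delta^2W)$ is feasible in the corresponding DEA program.

Conversely, take a dual solution and multiply (A.1) by $\delta^2Y_i^1$. The result has the form
$$\Lambda(X_i,Y_i):=\pi_n\cdot X_i-\mu_n\cdot Y_i-\delta^2b\ge0,\qquad(\pi_n,\mu_n)=(\pi,\mu)+O(\delta).$$
For large $n$ these prices are positive. Hence $\Lambda(tx,y)\ge0$ for every $t$ that is feasible in the DEA program; recall that $b=0$ in the CRS case. Since $\Lambda(tx,y)=v^{-1}(t/\theta-1-\delta^2W)$, we obtain
$$\widehat\theta(x,y\mid\mathcal X_n)=1\wedge\theta(1+\delta^2W)\quad\text{simultaneously for all }\theta\in(0,1].\tag{A.6}$$
As $\varepsilon$ is arbitrary, convergence in law follows.

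We record three by-products of the coupling.

- **(C1)** Because the prices are positive, optimal DEA weights leave no slack. The CRS weights are therefore unique and are those in (A.5).
- **(C2)** In the original coordinates the window shrinks to $(x_\xi,y_\xi)$. Adding one or two fixed inefficient firms to the sample therefore changes nothing for large $n$.
- **(C3)** For two distinct mixes the windows are eventually disjoint. The coupling then holds jointly, with independent Poisson processes.

*Moments.* Let $e(v)$ be the distance from $v$ to the nearer endpoint of $I$. For compact $\mathcal K\subset\Xi$ there is $c_0>0$ such that, for $\xi\in\mathcal K$, $\theta\in(0,1]$ and $r>0$,
$$P\big(\widehat\theta_{\rm VRS}(x,y\mid\mathcal X_n)-\theta\ge r\big)\le2(k+1)\exp\big(-c_0\,n\,e(v)\,r^{d/2}\big).\tag{A.7}$$
It suffices to prove this for $r\le1$. Choose small balls $B_0,\dots,B_k$ in the unit ball of $\mathbb R^k$ such that any selection of one point from each has the origin in its convex hull. In the unscaled coordinates consider the sets
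$$\{u\in\sqrt{c_1r}\,B_j,\ \ 2c_1r\le T\le3c_1r\}.$$
For small $c_1<1/3$, uniformly over $\xi\in\mathcal K$, these sets lie in the section and the density is bounded below on them.

Intersect each with $\{V<v\}$ and with $\{V>v\}$. This gives $2(k+1)$ sets, each with probability at least $c_0e(v)r^{d/2}$. If all are occupied, each side of $v$ supplies a convex combination with $u=0$ and $T\le3c_1r$. A mixture of the two satisfies the size constraint, so $\widehat\theta_{\rm VRS}-\theta<r$. This proves (A.7). Since $\theta\le\widehat\theta_{\rm CRS}\le\widehat\theta_{\rm VRS}$, all moments converge. ∎

### A.4: Proof of Theorem 3.2

*Part (i).* Split $\Pi$ into the points with $V_j<v$ and those with $V_j>v$. These are independent Poisson processes with intensities $s$ and $1-s$. Solve (3.1) in each, obtaining values $W^-,W^+$ and weights $D^-,D^+$. Put
$$B^\pm=\sum_jD_j^\pm|V_j-v|,\qquad\alpha^\pm=\frac{B^\mp}{B^++B^-},$$
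where each sum runs over the corresponding peers. The weights $\alpha^-D^-+\alpha^+D^+$ are feasible in (3.2). This gives the limiting form of the bound of Kneip et al. (2016),
$$W_\lambda(v)\le\alpha^-W^-+\alpha^+W^+ .\tag{A.8}$$
Hence $\phi(W_\lambda(v))\le\alpha^-\phi(W^-)+\alpha^+\phi(W^+)$.

Condition on $B^-=\beta>0$. The distances $A_j=|V_j-v|$ of the "$+$" peers are iid and are independent of $(D^+,W^+)$. Therefore
$$E\big[\alpha^+\phi(W^+)\mid B^-=\beta\big]=E\big[h_\beta(D^+)\phi(W^+)\big],\qquad h_\beta(D)=E\,\frac{\beta}{\beta+\sum_jD_jA_j}.$$
The function $h_\beta$ is continuous, symmetric and convex. Lemma 3.1(ii) and scaling now give $E[\alpha^+\phi(W^+)]\le E\alpha^+\,E\phi(W^+)$. The same argument applies on the other side, so
$$E\phi\big(W_\lambda(v)\big)\le E\alpha^-\;E\phi\big(s^{-2/d}W_0\big)+E\alpha^+\;E\phi\big((1-s)^{-2/d}W_0\big).\tag{A.9}$$
Since $E\alpha^-+E\alpha^+=1$, this proves (3.3). Theorem 3.1 then gives (3.4).

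*Part (ii).* Write $V_j=H_M(U_j)$, where the $U_j$ are iid uniform on $[0,1]$ and $H_M$ is the quantile function of $\lambda_M$. Put $v_M=H_M(s)$. In this representation $W^\pm$ and $D^\pm$ do not depend on $M$. We claim that $W_{\lambda_M}(v_M)\to W^-$ almost surely whenever
$$\frac{H_M(s)-H_M(0)}{H_M(t)-H_M(s)}\to0\quad\text{for every }t\in(s,1].\tag{A.10}$$

Condition (A.10) gives $B^-/B^+\to0$, so the upper limit is at most $W^-$ by (A.8).

For the lower limit, let $(W^-,c)$ be a dual solution for the points with $U_j<s$. Only finitely many points of $\Pi$ violate $W^-+2c\cdot u_j\le T_j$. Choose $t>s$ and $C>0$ such that all of them have $U_j\ge t$ and violate it by at most $C$. Put
$$b=-\frac{C}{H_M(t)-H_M(s)},\qquad w=W^--|b|\big(H_M(s)-H_M(0)\big).$$
Then $(w,c,b)$ satisfies (A.1) at every point, and $w\to W^-$ by (A.10). This proves the claim. Moments converge because $W_{\lambda_M}(v_M)\le\max(W^-,W^+)$.

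The choice $H_M(r)=e^{Mr}$ gives regular laws that satisfy (A.10), and $W^-$ has the law of $s^{-2/d}W_0$. This settles $s\le1/2$. For $s>1/2$, reflect the marks. Finally, $W_0$ is unbounded, so $E\phi(tW_0)$ is strictly increasing in $t>0$ for every nonconstant loss. Hence $m$ cannot be increased. ∎

### A.5: Proof of Theorem 3.3

Take $v=0$. Give $\Pi$ marks from a symmetric law $\lambda_0$ whose density is infinitely differentiable on $\mathbb R$ and vanishes outside $[-1,1]$. Let $F(b)$ be the value of (3.1) when each $T_j$ is replaced by $T_j-bV_j$. Lemma A.1, applied to the costs $T_j-bV_j+|b|$, shows that $F(b)$ is the largest $w$ for which (A.1) holds with some $c$.

The function $F$ is 1-Lipschitz. At $b=0$, the slack in (A.1) at points other than the peers is at least a positive multiple of $1+T_j$. So the peers remain optimal for all sufficiently small $|b|$, and then
$$F(b)=W_0-b\bar V,\qquad\bar V=\sum_jD_jV_j .\tag{A.11}$$

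We now add a few firms with extreme marks. Let $\{(u_j^*,T_j^*)\}$ be an independent copy of $\Pi$ with marks $A_j$ uniform on $[-1,1]$. For $\varepsilon,\eta\in(0,1)$, add to $\Pi$ the points
$$\big(\eta^{-1/d}u_j^*,\ \eta^{-2/d}T_j^*,\ \ell A_j\big),\qquad\ell=\eta^{-2/d}/\varepsilon .$$
The union is a Poisson process of intensity $1+\eta$. Its marks have the regular symmetric law $\lambda=(\lambda_0+\eta\,\mathrm{Unif}[-\ell,\ell])/(1+\eta)$. The value $W^{\varepsilon,\eta}$ of (3.2) for the union therefore has the law of $(1+\eta)^{-2/d}W_\lambda(0)$.

The added points contribute the dual constraints
$$\eta^{2/d}w+2\eta^{1/d}c\cdot u_j^*+bA_j/\varepsilon\le T_j^* .\tag{A.12}$$
Put $J_\pm=\min\{T_j^*/|A_j|\ :\ \pm A_j>0\}$. These variables are independent of $\Pi$ and its marks, and $P(J_\pm>t)=\exp(-Ct^{d/2})$ for a constant $C>0$. We claim that almost surely, as $\eta\to0$,
$$W^{\varepsilon,\eta}\to W^\varepsilon:=\max\{F(b)\mid-\varepsilon J_-\le b\le\varepsilon J_+\}.$$

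By Lemma A.1, with $\rho$ determined by $\Pi$ alone, the dual solutions are bounded uniformly in $\eta$. By (A.12), any limit point has $-\varepsilon J_-\le b\le\varepsilon J_+$. It also has $w\le F(b)$. So the upper limit is at most $W^\varepsilon$.

Conversely, let $b$ lie strictly inside this interval. Then $T_j^*-bA_j/\varepsilon\ge\beta T_j^*$ for some $\beta>0$ and all $j$. Also $|u_j^*|\le\sqrt{T_j^*}$ and $\min_jT_j^*>0$. A pair $(w,c)$ attaining $F(b)$ therefore satisfies (A.12) for small $\eta$. By continuity of $F$, the claim follows.

Adding points cannot raise the value, so $0\le W^{\varepsilon,\eta}\le W_{\lambda_0}(0)$. The upper bound has all moments by (A.8). Hence $\mathrm{VAR}(W_\lambda(0))\to\mathrm{VAR}(W^\varepsilon)$ as $\eta\to0$.

Now let $\varepsilon\to0$. By (A.11), almost surely,
$$\frac{W^\varepsilon-W_0}{\varepsilon}\to J_-\max(\bar V,0)+J_+\max(-\bar V,0),$$
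and the left side lies between $0$ and $J_-+J_+$. Dominated convergence and independence give
$$\mathrm{VAR}(W^\varepsilon)=\mathrm{VAR}(W_0)+2\varepsilon\,(EJ_+)\,\mathrm{COV}\big(W_0,h(D)\big)+o(\varepsilon),$$
where $h(D)=E\big[|\bar V|\mid D\big]$. The function $h$ is continuous, symmetric and convex. It is strictly smaller at the center of the simplex than at a vertex, since $k+1\ge2$ and the marks take both signs. The covariance is thus strictly negative by Lemma 3.1(ii). Choosing first $\varepsilon$ and then $\eta$ small proves the inequality, and Theorem 3.1 transfers it to the estimators. ∎

### A.6: Proofs of Theorems 4.1 and 4.2

*Theorem 4.1(i).* Clearly $W_\lambda(v)\ge W_0$. If $v$ has law $\lambda$, then $s$ is uniform on $(0,1)$. Since $0<E\alpha^\pm<1$, (A.9) gives $EW_\lambda(v)<m^{-2/d}EW_0$ for $s\ne1/2$. Hence $1\le R(\lambda)<R_d$. The same bound justifies dominated convergence in $s$ below.

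For the supremum, take $H_M'(r)=\exp(-M(r-1/2)^2)$. Then (A.10) holds for every $s<1/2$. By symmetry, $EW_{\lambda_M}(H_M(s))\to m^{-2/d}EW_0$ for all $s\ne1/2$. So $R(\lambda_M)\to R_d$.

For the infimum, take $H_M'(r)=\exp(M(r-1/2)^2)$ and fix $s$. Choose a random $\eta\in(0,1/2)$ such that $s$ and the $U_j$ of the peers in (3.1) lie in $[\eta,1-\eta]$. These peers miss the size constraint by at most $H_M(1-\eta)-H_M(\eta)$. The solutions of (3.1) restricted to $U_j<\eta/2$ and to $U_j>1-\eta/2$ miss it in opposite directions, each by at least $H_M(\eta)-H_M(\eta/2)$. The ratio of the first amount to the second tends to zero. A vanishing admixture of one of the restricted solutions therefore restores feasibility, and $W_{\lambda_M}(H_M(s))\to W_0$ almost surely. Means converge by (A.8), and so $R(\lambda_M)\to1$.

*Theorem 4.1(ii).* Let $N$ be either count, and let $W$ be the corresponding limit variable. By (2.2), with the substitution $\theta=1-n^{-2/d}t$,
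$$n^{2/d-1}EN=\int_{\mathcal K}\int_I\int_0^{n^{2/d}}P\big(\widehat\theta(x,y\mid\mathcal X_{n-1})=1\big)\,f(\xi,v,\theta)\,dt\,dv\,d\xi .$$
By (A.6), the probability tends to $P(\gamma(\xi)W>t)$ for almost every $t$. By (A.7), it is at most $2(k+1)\exp(-c_0e(v)t^{d/2}/2)$. The integral of this bound over $t$ is a multiple of $e(v)^{-2/d}$, which is integrable because $d\ge3$. Hence
$$n^{2/d-1}EN\to\nu:=\int_{\mathcal K}\int_I\gamma(\xi)\,EW\,f(\xi,v,1)\,dv\,d\xi\in(0,\infty).$$

If two firms both have score one, each has score one relative to the other $n-2$ firms. For distinct mixes, the probability of the latter event tends to the product of the two limits above, by (C3). It is bounded by the geometric mean of the two exponential bounds from (A.7), which is still integrable. Thus $\limsup n^{4/d-2}E[N(N-1)]\le\nu^2$. Since $EN\to\infty$, it follows that $n^{2/d-1}N\to\nu$ in mean square. Taking the ratio for the two estimators proves (ii).

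*Theorem 4.1(iii).* By (2.2), Theorem 3.1 and the same domination,
$$n^{2/d}E\big[(\widehat\theta(X_i,Y_i\mid\mathcal X_n)-\theta_i)\mathbb 1\{\xi_i\in\mathcal K\}\big]\to\int_{\mathcal K}\int_I\int_0^1\theta\,\gamma(\xi)\,EW\,f(\xi,v,\theta)\,d\theta\,dv\,d\xi .$$
Under conditional independence, $f$ is a function of $(\xi,\theta)$ times the density of $\lambda_\xi$. Integration over $v$ then gives $R(\lambda_\xi)EW_0$ for VRS and $EW_0$ for CRS. ∎

*Theorem 4.2.* Part (i) follows from Theorem 4.1(i)–(ii), with size drawn independently of mix and efficiency for the second statement.

For part (ii) we use a result of Brunel (2017, Theorem 3). For $n$ iid points with a bounded density on a convex body in $\mathbb R^r$, $r\ge2$, the expected number of vertices of their convex hull is $O(n^{(r-1)/(r+1)})$. The points $(X_i,Y_i)/Y_i^1$ satisfy this hypothesis with $r=d-1$. A point interior to their hull has CRS score below one, and almost surely all sample points on its boundary are vertices. So $N_{\rm CRS}=O_P(n^{(d-2)/d})$.

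Near the given frontier point, positive curvature provides a number of order $n^{(d-1)/(d+1)}$ of disjoint caps $\{(x,y)\in\Psi\mid\mu\cdot y-\pi\cdot x\ge\text{const}\}$. Each has positive prices, height of order $n^{-2/(d+1)}$, and diameter of order $n^{-1/(d+1)}$. Each has probability at least a constant times $1/n$ and contains only mixes in $\mathcal K$.

An occupied cap contains the most profitable sample firm at its prices, and that firm has VRS score one. The occupancy indicators are negatively correlated. By Chebyshev's inequality, $N_{\rm VRS}$ exceeds a positive constant times $n^{(d-1)/(d+1)}$ with probability tending to one. Since $(d-1)/(d+1)>(d-2)/d$, the test rejects with probability tending to one. ∎

### A.7: Proof of Theorem 5.1

By (C1) and (A.5), $S=v^{-1}\sum_jD_jV_j$ on the coupling event. Lemma 3.1(i) gives the law of this sum, which is atomless. This proves (i).

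For (ii), consider the average over all $n$ firms of the indicator that a firm has mix in $\mathcal K$ and receives a given label. By (i), (C2) and bounded convergence, its mean converges. By (C2) and (C3), its second moment converges to the square of that limit. Dividing by the share of firms with mix in $\mathcal K$ proves (ii).

For (iii), fix the mix. The evaluated firm's mark $V_*$ and the marks $V_0,\dots,V_k$ are then $d$ iid variables. The event $\{V_*>\sum_jD_jV_j\}$ occurs when $V_*$ is the largest of them and fails when it is the smallest. This gives both bounds.

Now let the marks be $e^{MU}$, with $U$ uniform. If $V_*$ is not the largest, then $V_*/\max_jV_j\to0$ as $M\to\infty$, and the event eventually fails. So $\bar\psi\to1/d$. Reflecting the marks gives the limit $1-1/d$.

Finally, suppose log size is symmetric. Then $\log V_*-\sum_jD_j\log V_j$ is symmetric about zero, so $V_*$ exceeds the weighted geometric mean of the $V_j$ with probability $1/2$. The weighted arithmetic mean is almost surely strictly larger, and $V_*$ falls between the two means with positive probability. Hence $\bar\psi<1/2$. ∎
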